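# A Short Proof of the Unification of Pessimistic and Optimistic Possibilistic Utilities

Claude

*Autonomous unpublished manuscript*

## Abstract

We give short, self-contained proofs of Giang and Shenoy's two theorems on decision making with possibility theory, for a finite set of prizes and a finite uncertainty scale. Their representation theorem for binary utility is proved as stated. Their comparison theorem says that the pessimistic and optimistic systems of Dubois *et al.* are special cases of the binary system. Two of its four parts are false as printed, because the monotonicity axiom is written as an equivalence. We prove all four parts with that axiom read as an implication, and this also yields the other two parts as printed. The simplification comes from (*i*) using idempotence of the maximum to reduce any lottery to a standard one, and (*ii*) obtaining both directions of the comparison from one formula, without the representation theorems of Dubois *et al.*

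## 1 Introduction

This paper aims to simplify the proofs by which Giang and Shenoy [4] unify two axiomatic approaches to qualitative decision making.

Dubois *et al.* [1, 2] rank possibilistic lotteries by a pessimistic or an optimistic utility, each with its own axioms. Giang and Shenoy propose one system of four axioms. They show that it characterizes a utility whose values are pairs of numbers [4, Theorem 2], and they compare it with the two older systems [4, Theorem 3]. Weng simplified the description of the order on pairs and gave another axiomatization [8], which he then extended to semirings [9]. Both Weng [8] and Godo and Zapico [6] relate binary utility to lexicographic combinations of the older criteria. The representation proofs in [3, 4, 9] follow the plan of Luce and Raiffa [7], in which each prize is exchanged for an equally good lottery on the best and worst prizes. We keep that plan, but carry out the exchange differently and get more from it.

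The comparison theorem needs a correction. With the monotonicity axiom as printed, its parts (i) and (ii) are false, and its parts (iii) and (iv) hold vacuously. We show this, and we prove all four parts after dropping one consequence of the axiom, namely that distinct standard lotteries are never indifferent. These remarks concern [4]. We have not consulted the longer journal version [5].

Section 2 fixes notation and recalls the axioms of Dubois *et al.* Section 3 proves our only lemma and the representation theorem. Section 4 proves the comparison theorem, gives an example, and sets the argument beside earlier ones. Section 5 concludes. No proof below relies on a result from the literature.

## 2 Lotteries, Pessimism and Optimism

Let $V\subseteq[0,1]$ be a finite scale containing $0$ and $1$. Let $X$ be a finite set of prizes with two distinct *anchors*, the best prize $\overline{x}$ and the worst prize $\underline{x}$. For $f,g:X\to V$ and $\lambda\in V$, put

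$$(f\vee g)(x)=\max(f(x),g(x)),\qquad (\lambda f)(x)=\min(\lambda,f(x)).$$

Between functions, $\le$ is the pointwise order.

A *lottery* is a function $\pi:X\to V$ that attains the value $1$, and $\Pi_X$ is the set of lotteries. We identify each prize with its indicator function, so that

$$\pi=\bigvee_{x\in X}\pi(x)\,x. \tag{1}$$

For $\lambda,\mu\in V$ with $\max(\lambda,\mu)=1$, the *mixture* $(\lambda/\pi_1,\mu/\pi_2)$ is the lottery $\lambda\pi_1\vee\mu\pi_2$. The mixtures of the anchors,

$$\langle\lambda,\mu\rangle=\lambda\overline{x}\vee\mu\underline{x},$$

are the *standard lotteries*, and they form a set $\mathbf B$. In particular, $\overline{x}=\langle1,0\rangle$ and $\underline{x}=\langle0,1\rangle$ are standard.

A preference is a relation $\succeq$ on $\Pi_X$, with indifference $\sim$ and strict part $\succ$.

### 2.1 The Pessimistic System

The system $\mathcal S_P$ has four axioms.

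- $A1^-$ (Total pre-order) The relation $\succeq$ is a complete preorder.
- $A2^-$ (Uncertainty aversion) $\pi\le\pi'$ implies $\pi\succeq\pi'$.
- $A3^-$ (Substitutability) $\pi_1\sim\pi_2$ implies $\lambda\pi_1\vee\mu\pi\sim\lambda\pi_2\vee\mu\pi$, for every lottery $\pi$ and all $\lambda,\mu\in V$ with $\max(\lambda,\mu)=1$.
- $A4^-$ (Continuity) Every lottery is indifferent to some $\langle1,\mu\rangle$.

### 2.2 The Optimistic System

The system $\mathcal S_O$ consists of $A1^-$, $A3^-$ and the following two axioms.

- $A2^+$ (Uncertainty attraction) $\pi\ge\pi'$ implies $\pi\succeq\pi'$.
- $A4^+$ (Continuity) Every lottery is indifferent to some $\langle\lambda,1\rangle$.

Dubois *et al.* represent these systems by utility functions $QU^-$ and $QU^+$. We will need neither function.

## 3 Binary Possibilistic Utility

The binary utility scale of [4] is the set of pairs in $V\times V$ with maximum $1$. We identify it with $\mathbf B$, so that a utility value is itself a lottery. Its order, in the form given by Weng [8], is

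$$\langle\lambda,\mu\rangle\sqsupseteq\langle\lambda',\mu'\rangle\quad\text{iff}\quad\lambda\ge\lambda'\ \text{ and }\ \mu\le\mu'. \tag{2}$$

This is the linear order that rises from $\langle0,1\rangle$ to $\langle1,1\rangle$ as the first entry grows, and then to $\langle1,0\rangle$ as the second entry falls. The same chain is described by three cases in [4].

The system $\mathcal S$ of Giang and Shenoy is as follows.

- $B1$ (Total pre-order) The same as $A1^-$.
- $B2$ (Qualitative monotonicity) For $\sigma,\sigma'\in\mathbf B$, $\sigma\succeq\sigma'$ iff $\sigma\sqsupseteq\sigma'$.
- $B3$ (Substitutability) The same as $A3^-$.
- $B4$ (Continuity) Every prize is indifferent to some standard lottery.

For any map $u:X\to\mathbf B$, define

$$QU(\pi)=\bigvee_{x\in X}\pi(x)\,u(x). \tag{3}$$

This is the utility function of [4], whose extensions of min and max to pairs are our pointwise operations. The function $QU(\pi)$ vanishes off the anchors and attains $1$, so it lies in $\mathbf B$. Also $QU(x)=u(x)$ for every prize $x$.

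Formula (3) is formula (1) with each $x$ replaced by $u(x)$. Axiom $B3$ permits such a replacement in one term when the other terms together form a lottery, but they need not attain the value $1$. We therefore add a spare lottery, and use idempotence to remove it afterwards.

**Lemma 1** *Assume $B1$ and $B3$, and let $u:X\to\mathbf B$ satisfy $u(x)\sim x$ for all $x$. Then $\pi\sim QU(\pi)$ for every lottery $\pi$.*

**Proof:** Let $\rho$ be any lottery. In $\rho\vee\bigvee_x\pi(x)\,x$, replace the terms $\pi(x)\,x$ by $\pi(x)\,u(x)$ one at a time. At each step the join of the other terms is a lottery, since $\rho$ is among them. So $B3$ applies with weights $\pi(x)$ and $1$, and by transitivity

$$\rho\vee\pi\ \sim\ \rho\vee QU(\pi).$$

Taking $\rho=\pi$ and then $\rho=QU(\pi)$ gives $\pi\sim\pi\vee QU(\pi)\sim QU(\pi)$. ∎

As in [4], a map $u:X\to\mathbf B$ is a *consistent basic utility assessment* if it fixes both anchors and, for all prizes, $x\succeq y$ iff $u(x)\sqsupseteq u(y)$.

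**Theorem 1** ([4, Theorem 2]) *A relation $\succeq$ on $\Pi_X$ satisfies $\mathcal S$ iff there is a consistent basic utility assessment $u$ such that, for all lotteries,*

$$\pi\succeq\pi'\quad\text{iff}\quad QU(\pi)\sqsupseteq QU(\pi'). \tag{4}$$

**Proof:** ($\Rightarrow$) By $B4$, choose $u(x)\in\mathbf B$ with $u(x)\sim x$, taking $u(x)=x$ for the anchors. Lemma 1 and $B2$ give

$$\pi\succeq\pi'\iff QU(\pi)\succeq QU(\pi')\iff QU(\pi)\sqsupseteq QU(\pi').$$

Applied to prizes, this also shows that $u$ is consistent.

($\Leftarrow$) Since $\sqsupseteq$ is a linear order, $B1$ holds and indifference means equality of $QU$. Since min distributes over max,

$$QU(\lambda\pi_1\vee\mu\pi_2)=\lambda\,QU(\pi_1)\vee\mu\,QU(\pi_2),$$

which gives $B3$. With $\pi_1=\overline{x}$ and $\pi_2=\underline{x}$, this identity says that $QU$ fixes every standard lottery. Hence (4) gives $B2$, and $QU(u(x))=u(x)=QU(x)$ gives $B4$. ∎

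## 4 Pessimistic, Optimistic and Binary Utilities Compared

The comparison involves two stronger forms of $B4$.

- $B4^-$ Every prize is indifferent to some $\langle1,\mu\rangle$.
- $B4^+$ Every prize is indifferent to some $\langle\lambda,1\rangle$.

We also need a name for the "if" half of $B2$.

- $B2'$ For $\sigma,\sigma'\in\mathbf B$, $\sigma\sqsupseteq\sigma'$ implies $\sigma\succeq\sigma'$.

Let $\mathcal S'$ be $\mathcal S$ with $B2'$ in place of $B2$.

Reversing $\succeq$ and exchanging the two anchors reverses $\sqsupseteq$. This operation preserves $B1$, $B2$, $B2'$, $B3$ and $B4$, and it interchanges $A2^-,A4^-,B4^-$ with $A2^+,A4^+,B4^+$. By this *duality*, only the pessimistic statements need proof.

Theorem 3 of [4] is Theorem 2 below with $\mathcal S$ in place of $\mathcal S'$. We first show why the change is needed.

**Proposition 1** *No relation satisfies $B2$ together with $B4^-$ or with $B4^+$. On the other hand, $\mathcal S_P$ and $\mathcal S_O$ each have a model with $\overline{x}\succ\underline{x}$. Hence neither $\mathcal S_P$ nor $\mathcal S_O$ entails $\mathcal S$.*

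**Proof:** Axiom $B4^-$ gives $\langle0,1\rangle\sim\langle1,\mu\rangle$ for some $\mu$, and $B2$ would then force $0\ge1$. The relation defined by "$\pi\succeq\pi'$ iff $\pi(\underline{x})\le\pi'(\underline{x})$" satisfies $A1^-$, $A2^-$ and $A3^-$, and has $\overline{x}\succ\underline{x}$. It satisfies $A4^-$, and so $B4^-$, because $\pi\sim\langle1,\pi(\underline{x})\rangle$. The rest follows by duality. ∎

The conflict between uncertainty aversion and two-sided monotonicity was already noticed by Giang and Shenoy in [3, Section 5]. In [4], the faulty step is the "only if" part of the proof of (i). It replaces two standard lotteries by indifferent ones, which changes the entries being compared.

The correction gives up only the prohibition of ties. Indeed, under $B2'$, if $\sigma\succeq\sigma'$ holds and $\sigma\sqsupseteq\sigma'$ fails, then $\sigma'\sqsupseteq\sigma$, and so $\sigma\sim\sigma'$. Thus $B2$ is $B2'$ together with the requirement that distinct standard lotteries are never indifferent. Weng [8] splits $B2$ in the same way for another purpose.

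**Theorem 2** ([4, Theorem 3], corrected)

$$\begin{array}{ll}
(i)\quad \mathcal S_P\models\mathcal S' \qquad & (iii)\quad \mathcal S'\cup B4^-\models\mathcal S_P\\[2pt]
(ii)\quad \mathcal S_O\models\mathcal S' & (iv)\quad \mathcal S'\cup B4^+\models\mathcal S_O
\end{array}$$

**Proof:** We prove (i) and (iii) together. Parts (ii) and (iv) are their duals.

Either hypothesis gives $B1$, $B3$ and $B4^-$, and hence $B4$. Choose $u(x)=\langle1,c_x\rangle\sim x$ for each prize, with $c_{\overline{x}}=0$. Since every lottery attains $1$, Lemma 1 reads

$$\pi\sim\langle1,r(\pi)\rangle,\qquad\text{where }\ r(\pi)=\max_{x\in X}\min(\pi(x),c_x). \tag{5}$$

This gives $A4^-$. It remains to show that each of $A2^-$ and $B2'$ implies the other.

Each of them implies $\langle1,\mu\rangle\succeq\langle1,\mu'\rangle$ for $\mu\le\mu'$. By (5), each therefore implies

$$r(\pi)\le r(\pi')\ \Longrightarrow\ \pi\succeq\pi'. \tag{6}$$

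Now (6) implies $A2^-$, because $r$ is nondecreasing in the pointwise order. It also implies $B2'$, because $r(\langle\lambda,\mu\rangle)=\min(\mu,c_{\underline{x}})$, and $\langle\lambda,\mu\rangle\sqsupseteq\langle\lambda',\mu'\rangle$ requires $\mu\le\mu'$. ∎

Since $\mathcal S\models\mathcal S'$, parts (iii) and (iv) contain the printed ones. The printed system $\mathcal S$ also subsumes the older systems, in the sense that it can reproduce all their strict preferences.

**Corollary 1** *If $\succeq$ satisfies $\mathcal S_P$ or $\mathcal S_O$, there is a relation $\succeq^*$ satisfying $\mathcal S$ such that $\pi\succ\pi'$ implies $\pi\succ^*\pi'$.*

**Proof:** By Theorem 2, $\succeq$ satisfies $\mathcal S'$. Choose $u(x)\sim x$ in $\mathbf B$, fixing both anchors, and let $\succeq^*$ rank lotteries by $QU$. It satisfies $\mathcal S$ by Theorem 1. By $B2'$ and Lemma 1, $\pi'\succeq^*\pi$ implies $\pi'\succeq\pi$. As both relations are complete, the claim is the contrapositive. ∎

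**Example:** We use the data of [4]. The prizes are $x_1=\overline{x},\,x_2,\,x_3,\,x_4=\underline{x}$, and $V=\{0,.5,.7,1\}$. Writing functions on $X$ as vectors, let $c=(0,.5,.7,1)$, and prefer lotteries with smaller $r$. This preference satisfies $\mathcal S_P$. For $\pi_1=(.7,1,.5,.5)$, the last line of the proof of Lemma 1 is

$$(.7,1,.5,.5)\ \sim\ (1,1,.5,.5)\ \sim\ (1,0,0,.5)=\langle1,.5\rangle.$$

For $\pi_2=(1,.7,0,1)$ we have $r(\pi_2)=1$, so $\pi_1\succ\pi_2\sim x_4$. The construction in Corollary 1 resets $u(x_4)$ from $\langle1,1\rangle$ to $\langle0,1\rangle$. The utilities of $\pi_1,\pi_2,x_4$ are then $\langle1,.5\rangle,\langle1,1\rangle,\langle0,1\rangle$. The strict preference is kept and the tie is broken. ∎

We now compare the argument with the earlier ones. The first saving is in the passage from two-term mixtures to arbitrary ones. In [4] it is made by an appeal to $B3$, without details. In [3] and [9, Theorem 1], substitution in many-term mixtures is an axiom. Lemma 1 of [9], which works in a more general semiring setting, derives it from a two-term axiom by two inductions that renormalize the weights. Our Lemma 1 needs no renormalization and uses $B3$ only with $\mu=1$. With utility values regarded as lotteries, it also replaces the coordinate calculation that [4] makes three times. Apart from this, our proof of Theorem 1 is the classical one.

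The larger saving is in the comparison theorem. To prove (i), Giang and Shenoy invoke the representation theorem of Dubois *et al.*, which brings in a separate utility scale, an involution on it, and a map between scales. They then use a mixture identity for $QU^-$, a further lemma, and three cases. Part (iii) has its own argument, in which formula (5) appears [4, equations (24)–(26)]. Our observation is that the choice $c_{\overline{x}}=0$ makes $r(\langle\lambda,\mu\rangle)$ independent of $\lambda$. The same formula then proves (i) as well, and none of that apparatus is needed.

## 5 Conclusion

We have derived Giang and Shenoy's representation theorem, and their comparison theorem in corrected form, from the chain $\pi\sim\pi\vee QU(\pi)\sim QU(\pi)$. The proof also shows why the unification works. Given a total pre-order, substitutability and $B4^-$, every lottery is indifferent to some $\langle1,\mu\rangle$, and on these lotteries uncertainty aversion and one-way monotonicity say the same thing. The optimistic case is the mirror image.
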